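# Product Graphs: The Logic of Conditional Preferential Independence for Monotone Semialgebraic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which conditional preferential independence (CPI) conditions follow from an arbitrary set of such conditions, for preferences over real attributes that are continuous, strictly monotone and semialgebraic. An implication is valid for all these preferences exactly when it is valid for a finite family of multilinear value functions, each described by a graph. It follows that implication is coNP-complete, even with one condition per attribute, and that the smallest number of three-attribute conditions forcing additivity on $n$ attributes is $n^2/3+O(n)$. For conditions encoded by an acyclic network, implication is decidable in polynomial time. The same criterion governs conditional utility independence of sets of two or more attributes, for smooth, monotone, semialgebraic utility functions. The hardness results also hold for smooth monotone preferences without the semialgebraic assumption. We leave open whether the criterion does.

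## 1. Introduction

A multiattribute preference model is usually built from a few qualitative judgments, each asserting that certain tradeoffs are unaffected by certain attributes. These judgments are useful because they entail many others. For unconditional *preferential independence*, the entailments are well understood. Debreu (1960) showed that independence of all subsets yields an additive value function, and Gorman (1968) showed that overlapping independent sets generate further ones, so that the whole structure forms a tree.

Graphical models call for *conditional* judgments. The construction of a CUI network (Engel & Wellman, 2008), for instance, starts by naming for each attribute a set that is conditionally utility independent of it. In practice one first establishes the ordinal counterpart of this condition, *conditional preferential independence* (CPI). The study of the relations among such conditions goes back to Leontief (1947). To our knowledge, however, there has been no description of what an arbitrary collection of them entails. Without one, an analyst cannot tell whether a further question is redundant, or whether a network displays everything the decision maker has said.

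We give such a description for continuous, strictly monotone preferences that have a semialgebraic value function. If any such preference satisfies a set of CPI conditions and violates another condition, then so does a value function of the form

$$(\text{sum of attributes})+(\text{sum})\times(\text{sum})\times\cdots\times(\text{sum}),$$

in which every attribute occurs once. A question about a system of nonlinear partial differential equations thus becomes a question about complete multipartite graphs. From this we obtain the exact complexity of inference and a characterization of the sets of judgments that force additivity.

## 2. Background

Let $S$ be a set of $n$ attributes, each ranging over an open real interval. We use the same letter for an attribute and its coordinate. Throughout, preferences are represented by a *value function* $V$ that is continuous and strictly increasing in every attribute. Subscripts on $V$ denote partial derivatives.

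**Definition 1.** For $x\notin Y$, the condition $\mathrm{CPI}(Y,x)$ holds if, for every fixed assignment to $S\setminus(Y\cup\{x\})$, the preference order over $Y$ is the same for all values of $x$. The condition is *elementary* if $|Y|=2$.

Independence of $Y$ from a set $X$, given the remaining attributes, is the conjunction of $\mathrm{CPI}(Y,x)$ over $x\in X$. Definition 1 therefore covers all CPI conditions, including unconditional ones. By monotonicity, conditions with $|Y|\le1$ always hold.

**Definition 2.** When $V$ is also the utility function for lotteries, $\mathrm{CUI}(Y,x)$ holds if, for every fixed assignment to $S\setminus(Y\cup\{x\})$, the functions of $Y$ obtained at different values of $x$ are positive affine transformations of each other.

**Definition 3.** A value function is *semialgebraic* if its graph is defined by a finite Boolean combination of polynomial inequalities. It is *smooth* if it is three times continuously differentiable with positive first partial derivatives. We apply the same terms to the preferences represented.

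Semialgebraic preferences are an established class in economic theory (Blume & Zame, 1992). They include those given by polynomials of any degree, ratios, roots, implicit polynomial equations, minima, maxima and splines. CPI is unaffected by continuous increasing rescalings of the attributes or of $V$. Our results on CPI therefore also apply to semialgebraic aggregates of arbitrary continuous, strictly increasing single-attribute value functions.

**Definition 4.** A set $\Sigma$ of conditions *implies* a condition $\tau$ over a class of preferences if every member of the class that satisfies $\Sigma$ satisfies $\tau$.

### 2.1 Motivation

Suppose a decision maker with four attributes asserts

$$\mathrm{CPI}(\{c,d\},a),\quad \mathrm{CPI}(\{a,d\},b),\quad \mathrm{CPI}(\{a,b\},c),\quad \mathrm{CPI}(\{b,c\},d).\tag{1}$$

No set of two or more attributes is declared independent of its complement, and no two of the conditions concern the same three attributes. The classical results on overlapping sets thus have nothing to work on. Nevertheless, every semialgebraic preference satisfying (1) is additive. Section 5 reads this off two paths of length three.

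### 2.2 Related Work

Leontief (1947) expressed CPI through marginal rates of substitution. The closure theory of Gorman (1968), developed further by von Stengel (1993), treats unconditional independence, under weaker regularity assumptions than ours. Keeney and Raiffa (1976) derive assessment procedures from that theory, and show how a single judgment about lotteries can upgrade preferential independence to utility independence.

Among conditional notions, additive independence has a perfect undirected map (Bacchus & Grove, 1995), and difference independence has a similar description (Engel & Wellman, 2010). Both are linear conditions on a given cardinal function. CUI networks (Engel & Wellman, 2008) and directed expected utility networks (Leonelli & Smith, 2017) derive decompositions from nonlinear conditions, but do not characterize their consequences. Qin and Rommeswinkel (2017) and Root and Sadler (2026) give ordinal axioms for particular conditionally additive forms.

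For probabilistic independence statements that mention all variables, as CPI conditions do, implication has a finite axiomatization (Geiger & Pearl, 1993). General probabilistic independence has none (Studený, 1992), and we borrow Studený's form of argument in Section 6.

### 2.3 Graphical Models of CPI

Our test functions are among the *simple polynomials* of conjoint measurement (Krantz, Luce, Suppes, & Tversky, 1971, Chapter 7), and the differential calculus of Section 3.1 is familiar from web geometry (Goldberg, 1988). What is new is that these test functions suffice. To prove it, we continue the value function into the complex domain and read a graph from its singularities. The use of singularities to study functional decomposition goes back to Ritt (1922).

Section 3 states the theorem, and Section 4 contains the main argument. The remaining sections treat additivity, complexity and utility independence.

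## 3. Product Graphs

We first express CPI as equality of coefficients attached to pairs of attributes. We then introduce value functions for which these coefficients take only two values.

### 3.1 Interaction Coefficients

For smooth $V$ and distinct attributes $a,b$, define

$$\kappa_{ab}=\frac{V_{ab}}{V_aV_b},\qquad D_a=\frac1{V_a}\,\partial_a .$$

Direct differentiation gives

$$D_b\log V_a=\kappa_{ab},\qquad D_aD_b-D_bD_a=\kappa_{ab}(D_a-D_b).\tag{2}$$

**Lemma 1** (Leontief, 1947). *A smooth $V$ satisfies $\mathrm{CPI}(Y,x)$ iff the function $\kappa_{xy}$ is the same for all $y\in Y$.*

*Proof.* By (2), $D_x\log(V_y/V_z)=\kappa_{xy}-\kappa_{xz}$. The equalities therefore say that the direction of the gradient in $Y$ does not depend on $x$. This is equivalent to CPI because the indifference sets in $Y$ are connected. To join two indifferent assignments, move each point of the segment between them toward their coordinatewise maximum or minimum until it is indifferent to them. □

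The graph in the following lemma supplies the easy case of our theorem.

**Lemma 2.** *Let $V$ be smooth and real analytic, let $\alpha=\kappa_{xy}$, and let $G$ be the connected component containing $xy$ of the graph with edge set $\{ab:\kappa_{ab}\equiv\alpha\}$. If $D_x\alpha\not\equiv D_y\alpha$, then $G$ is complete bipartite.*

*Proof.* If $ab$ and $ab'$ are edges of $G$, applying the commutator of $D_b$ and $D_{b'}$ to $\log V_a$ gives $D_b\alpha=D_{b'}\alpha$. Hence $G$ is bipartite, with $D_a\alpha=\mu$ on the side $A$ containing $x$, and $D_b\alpha=\nu\not\equiv\mu$ on the other side $B$. For all $a\in A$ and $b\in B$, equation (2) gives

$$D_a\nu-D_b\mu=\kappa_{ab}(\mu-\nu).$$

The right side is the same on all edges of $G$. By connectedness, $D_a\nu$ does not depend on the choice of $a\in A$, nor $D_b\mu$ on the choice of $b\in B$. Thus $\kappa_{ab}=\alpha$ for all $a\in A$ and $b\in B$. □

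### 3.2 Graphs and Their Value Functions

**Definition 5.** A *product graph* on $S$ is specified by disjoint nonempty sets $A_1,\dots,A_k\subseteq S$, called *parts*. Two attributes are adjacent iff they lie in two different parts. Attributes in no part are isolated. The value function of the graph $G$, on positive attribute values, is

$$W^G=\sum_{a\notin A_1\cup\dots\cup A_k}a\;+\;\prod_{j=1}^k\Big(\sum_{a\in A_j}a\Big).$$

Cliques and complete bipartite graphs on subsets of $S$ are product graphs, as are induced subgraphs of product graphs. Every product graph has the following *exchange property*: if $ab$ is an edge and a third attribute $c$ is not isolated, then $ca$ or $cb$ is an edge.

**Definition 6.** A graph on $S$ *satisfies* $\mathrm{CPI}(Y,x)$ if $x$ is adjacent to all of $Y$ or to none of $Y$.

There is a convenient way to picture this. Say that $\mathrm{CPI}(Y,x)$ *links* the unordered pairs $xy$, $y\in Y$, to each other. The *classes* of $\Sigma$ are the equivalence classes of pairs generated by the links of its conditions. A graph satisfies $\Sigma$ iff its edge set is a union of classes.

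**Proposition 3.** *For a product graph $G$, the following are equivalent: $G$ satisfies $\mathrm{CPI}(Y,x)$; $W^G$ satisfies $\mathrm{CPI}(Y,x)$; $W^G$ satisfies $\mathrm{CUI}(Y,x)$.*

*Proof.* Let $\Pi$ be the product term of $W^G$. Then $\kappa_{ab}=1/\Pi$ on edges and $\kappa_{ab}=0$ on other pairs, so Lemma 1 gives the first equivalence. If $x$ is adjacent to none of $Y$, changing $x$ adds an amount independent of $Y$. If it is adjacent to all of $Y$, changing $x$ multiplies $\Pi$ by a positive factor independent of $Y$, and $Y$ occurs only in $\Pi$. In both cases CUI holds. Finally, CUI always implies CPI. □

### 3.3 Completeness

**Theorem 4.** *A set $\Sigma$ of CPI conditions implies a CPI condition $\tau$ over the continuous, strictly monotone, semialgebraic preferences iff every product graph that satisfies $\Sigma$ satisfies $\tau$.*

Necessity follows from Proposition 3. For sufficiency, we must turn an arbitrary semialgebraic counterexample into a product graph. Section 4 does this when the violation occurs in a region where $V$ is analytic. Appendix A.1 handles violations confined to the boundaries between such regions, and completes the proof.

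## 4. Extracting a Product Graph

In this section $V$ is semialgebraic and analytic on a box, with positive partial derivatives. Call a graph *admissible* if, whenever $ab$ is an edge and $\kappa_{ab}\equiv\kappa_{ab'}$, the pair $ab'$ is also an edge. By Lemma 1, an admissible graph satisfies every CPI condition that $V$ satisfies.

**Proposition 5.** *If $\kappa_{xy}\not\equiv\kappa_{xz}$, some admissible product graph contains exactly one of $xy$ and $xz$.*

### 4.1 Places

The function $V$ is algebraic over the field $\mathbb C(S)$ of rational functions. We regard it as an element of an algebraic closure $\Omega$ of that field, to which the derivations $\partial_a$ extend uniquely. Identities between $V$ and its derivatives hold on the box iff they hold in $\Omega$. From now on we use only that each $V_a$ is nonzero.

Let $\Omega_a=\ker\partial_a$. This is the algebraic closure of $\mathbb C(S\setminus\{a\})$, and $\Omega$ is algebraic over $\Omega_a(V)$. By (2),

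$$\kappa_{ab}=\kappa_{ab'}\iff V_b/V_{b'}\in\Omega_a .$$

**Definition 7.** An *$a$-place* is a nontrivial valuation $v$ of $\Omega$ that is zero on the nonzero elements of $\Omega_a$.

Informally, an $a$-place measures order of vanishing at one point of the complex curve traced by varying $a$. We use two standard facts.

First, valuations extend to algebraic field extensions. Hence every $f\notin\Omega_a$ has an $a$-place with $v(f)>0$ and one with $v(f)<0$.

Second, an $a$-place restricts on $\Omega_a(V)$ to a multiple of the order of vanishing at some $V=p$, where $p\in\Omega_a\cup\{\infty\}$. We call $p$ its *level*. For finite $p$, put $t=V-p$ and normalize $v(t)=1$. By the Newton–Puiseux theorem, $\Omega$ embeds over $\Omega_a(t)$ in the field of Puiseux series $\sum_j c_jt^j$ with $c_j\in\Omega_a$, in such a way that $v$ is the least exponent. The exponents of each series are bounded below and have a common denominator. We call these series *$a$-expansions*.

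On $a$-expansions, $D_a$ acts as $d/dt$. If $E$ is a derivation with $EV=0$ and $E(\Omega_a)\subseteq\Omega_a$, then

$$E\Big(\sum_j c_jt^j\Big)=\sum_j (Ec_j)\,t^j-(Ep)\sum_j jc_j\,t^{j-1}.\tag{3}$$

Indeed, both sides are derivations that agree on $\Omega_a(t)$, and so they agree on its algebraic extension. In particular, (3) applies to

$$\theta_b=\partial_b-V_bD_a\qquad(b\ne a),$$

which changes $b$ while compensating with $a$. On $\Omega_a$ it equals $\partial_b$.

**Lemma 6.** *Let $E$ be as in (3), with $Ep\neq0$. If $f\ne0$ and $Ef/f\in\Omega_a$, then the $a$-expansion of $f$ is an ordinary power series with nonzero constant term.*

*Proof.* Write $Ef=\lambda f$. Comparing coefficients of $t^{j-1}$ gives $j(Ep)c_j=Ec_{j-1}-\lambda c_{j-1}$. So if $j\neq0$ and $c_j\ne0$, then $c_{j-1}\ne0$. Since the exponents are bounded below, this descent must end at $j=0$. □

### 4.2 The Graphs of a Level

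Fix a finite level $p$, and let $C=\{a:\partial_ap=0\}$. Let $\mathcal P$ be the set of valuations with $v(V-p)=1$ that are $a$-places for at least one $a\in C$. For $v\in\mathcal P$, define its *support*

$$R(v)=\{a\in C: v\text{ is an }a\text{-place}\}.$$

**Lemma 7.** *Let $a\in R(v)$ and $b\in C\setminus\{a\}$. Then $b\in R(v)$ iff $v(V_b)<1$, and in that case $v(V_b)=v(V_a)$.*

*Proof.* Let $\xi=a$ if $v(a)\ge0$, and $\xi=1/a$ otherwise. Its $a$-expansion is $c_0+ct^e+\cdots$, with $c\neq0$ and $e>0$. Since $\partial_b\xi=0$,

$$V_b=-\theta_b\xi/D_a\xi .$$

The denominator has value $e-1$. Since $b\in C$, the derivation $\theta_b$ acts coefficientwise.

If $\partial_bc_0=0$, then $v(V_b)\ge1$. Also $\xi-c_0$ is a nonzero element of $\Omega_b$ with positive value, so $b\notin R(v)$.

If $\partial_bc_0\ne0$, then $c_0\ne0$, so $\xi=a$ and $v(V_b)=1-e=v(V_a)$. Moreover, $c_0$ is transcendental over $M=\Omega_a\cap\Omega_b$. Hence $v$ is trivial on $M(a)$ and on its algebraic closure $\Omega_b$, so $b\in R(v)$. □

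Call $v$ *regular* if $v(V_c)=0$ for all $c\in R(v)$, and $v$ is nonnegative on all first and second partial derivatives of $V$. The next lemma describes how one CPI condition constrains supports.

**Lemma 8.** *Let $a,b\in C$ and $v\in\mathcal P$, and let $b'$ be a third attribute with $\kappa_{ab}=\kappa_{ab'}$.*

1. *If $b'\in C$ and $a\in R(v)$, then $b\in R(v)$ iff $b'\in R(v)$.*
2. *If $b'\in C$, $b\in R(v)$ and $a\notin R(v)$, then some $v'\in\mathcal P$ has $b'\in R(v')$ and $a\notin R(v')$.*
3. *If $b'\notin C$ and $R(v)$ contains one of $a,b$, then it contains both, and $v$ is regular.*

*Proof.* Put $\rho=V_{b'}/V_b\in\Omega_a$ and $E=\partial_{b'}-\rho\,\partial_b$. This derivation commutes with $\partial_a$, so it preserves $\Omega_a$. It also preserves $\Omega_b$, on which it equals $\partial_{b'}$. We have

$$EV=0,\qquad Ea=0,\qquad EV_a=0,\qquad EV_b=(\partial_b\rho)V_b .$$

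*Part 1.* Here $v(\rho)=0$, so Lemma 7 applies equally to $b$ and $b'$.

*Part 2.* Let $M=\Omega_b\cap\Omega_{b'}$ and $L=\ker E$. The field $L$ is algebraically closed and contains $M$, $V$ and $V_a$. It contains $t$, because $p\in M$. Since $Eb\ne0$, the coordinate $b$ is transcendental over $L$. Since $V$ is transcendental over $M(b)$, the field $\Omega$ is algebraic over $L(b)$.

Define a valuation on $L(b)$ by

$$v'\Big(\sum_i\ell_ib^i\Big)=\min_i v(\ell_i)\qquad(\ell_i\in L),$$

and extend it to $\Omega$. As $v$ is trivial on $M$, the valuation $v'$ is trivial on $M(b)$, and hence on $\Omega_{b'}$. Also $v'(t)=1$, so $v'\in\mathcal P$ and $b'\in R(v')$. By Lemma 7, $v'(V_a)=v(V_a)\ge1$, and by the same lemma $a\notin R(v')$.

*Part 3.* Now $Ep=\partial_{b'}p\ne0$. If $b\in R(v)$, Lemma 6 for $b$-expansions gives $v(V_a)=0$, so $a\in R(v)$. If $a\in R(v)$, Lemma 6 for $a$-expansions gives $v(V_b)=0$, so $b\in R(v)$. Thus both belong to $R(v)$. By Lemma 7, $v(V_c)=0$ throughout $R(v)$.

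Let $\mathcal O$ be the ring of elements whose $a$-expansions are ordinary power series. It is preserved by $D_a$ and by every $\theta_c$, and it contains $a$ by Lemma 6. The element $1/V_a=D_aa$ lies in $\mathcal O$ and has value zero, so $V_a\in\mathcal O$. For $c\neq a$ we then have $V_c=-V_a\,\theta_ca\in\mathcal O$. Hence $\partial_a=V_aD_a$ and $\partial_c=\theta_c+V_cD_a$ preserve $\mathcal O$, and $v$ is regular. □

**Definition 8.** The product graph $G_p$ is obtained by partitioning $C$, placing two attributes in the same part iff they belong to exactly the same supports $R(v)$, $v\in\mathcal P$.

**Lemma 9.** *The following product graphs are admissible:*

1. *the graph $G_p$;*
2. *the subgraph of $G_p$ induced by $R(v)$, for any $v\in\mathcal P$;*
3. *the clique on $R(v)$, for any $v\in\mathcal P$ that is not regular.*

*Proof.* Let $ab$ be an edge of the graph in question, and let $\kappa_{ab}=\kappa_{ab'}$.

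For the first graph, some support contains exactly one of $a,b$. By Lemma 8(3), $b'\in C$. By Lemma 8(1) or 8(2), some support contains exactly one of $a,b'$. So $ab'$ is an edge.

For the second, $ab'$ is an edge of $G_p$ as just shown, and $b'\in R(v)$ by Lemma 8(1).

For the third, $b'\in C$ by Lemma 8(3), and then $b'\in R(v)$ by Lemma 8(1). □

As an illustration, consider linear interpolation, $V=w+(r-w)(a-b)/(q-b)$, at the level $p=w$. Here $C=\{a,b,q,r\}$. The difference $V-p$ vanishes at $a=b$, at $r=w$, and at $q=\infty$. The supports are $\{a,b\}$, $\{r\}$ and $\{q\}$, and the resulting value function is $w+(a+b)\,r\,q$.

### 4.3 Choosing the Level

*Proof of Proposition 5.* The graph of Lemma 2 is admissible, and contains $xy$ but not $xz$. We are therefore done unless $D_x\kappa_{xy}=D_y\kappa_{xy}$. Symmetrically, we may assume $D_x\kappa_{xz}=D_z\kappa_{xz}$.

We work with $x$-places. For $b,c\in\{y,z\}$, put

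$$\theta_b=\partial_b-V_bD_x,\qquad \psi_{bc}=\theta_bV_c/V_c .$$

The derivations $D_x$ and $\theta_b$ commute, being partial derivatives in the coordinates $(V,\,S\setminus\{x\})$. Hence

$$D_x\psi_{bb}=\theta_b\kappa_{xb}=V_b(D_b-D_x)\kappa_{xb}=0,$$

so $\psi_{yy},\psi_{zz}\in\Omega_x$.

Replacing $V$ by $1/V$ changes neither admissibility, nor the ratios $V_b/V_c$, nor the $\psi_{bc}$. Once an $x$-place $v$ has been chosen, we may therefore assume that its level $p$ is finite. Then $x\in R(v)$, and Lemma 6 with $E=\theta_b$ gives:

> (∗) If $b\in\{y,z\}$ and $b\notin C$, the $x$-expansion of $V_b$ is an ordinary power series with nonzero constant term.

*Case 1: one of $\psi_{yz},\psi_{zy}$ is not in $\Omega_x$.* By symmetry let it be $\psi_{yz}$, and choose an $x$-place with $v(\psi_{yz})<0$.

If $y\in C$, then $\theta_y$ acts coefficientwise, which would give $v(\psi_{yz})\ge0$. If $z\notin C$, then (∗) and (3) would give the same. Hence $y\notin C$ and $z\in C$.

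If $z\notin R(v)$, then $G_p$ contains $xz$ but not $xy$. If $z\in R(v)$, the formula

$$\psi_{yz}=\frac{V_{yz}}{V_z}-\frac{V_yV_{xz}}{V_xV_z}$$

shows that $v$ is not regular. The clique on $R(v)$ is then admissible, and contains $xz$ but not $xy$.

*Case 2: both $\psi_{yz}$ and $\psi_{zy}$ are in $\Omega_x$.* The formula just displayed says that $\psi_{yz}=V_y(\kappa_{yz}-\kappa_{xz})$. With $\rho=V_y/V_z$, it follows that

$$\frac{D_x\rho}{\rho}=\kappa_{xy}-\kappa_{xz}=\frac{\psi_{yz}}{V_y}-\frac{\psi_{zy}}{V_z}.\tag{4}$$

This is nonzero, so by symmetry we may assume $\psi_{yz}\ne0$. Since $\rho\notin\Omega_x$, we can choose an $x$-place with $v(\rho)>0$, that is, $v(V_y)>v(V_z)$.

The left side of (4) has value $-1$, and the right side has value $-v(V_y)$. Hence $v(V_y)=1$ and $v(V_z)<1$. By (∗), $y\in C$, and by Lemma 7, $y\notin R(v)$. So $xy$ is an edge of $G_p$.

If $xz$ is not an edge of $G_p$, we are done. Otherwise $z\in C$, and Lemma 7 gives $z\in R(v)$. The subgraph of $G_p$ induced by $R(v)$ then contains $xz$ but not $xy$. □

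## 5. Testing for Additivity

Say that $\Sigma$ *forces additivity* if every semialgebraic preference satisfying it has an additive value function, not necessarily a semialgebraic one. We use the theorem of Debreu (1960) in the following form: for $n\ge3$, a continuous, strictly monotone preference on a box is additive iff it satisfies all CPI conditions. The only graphs satisfying all conditions are the empty and the complete graph. Theorem 4 thus gives the following.

**Corollary 10.** *For $n\ge3$, a set $\Sigma$ forces additivity iff the only product graphs that are unions of its classes are the empty graph and the complete graph on $S$.*

The classes of (1) are the paths $d\,a\,c\,b$ and $a\,b\,d\,c$. Neither has the exchange property, so (1) forces additivity.

The direct way to establish additivity is to link all pairs into one class, which takes $\binom n2-1$ elementary conditions. Asymptotically, a third of these can be saved, and no more.

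**Proposition 11.** *The least number of elementary conditions that force additivity of semialgebraic preferences on $n\ge3$ attributes is at least $n(n-1)/3$ and at most $n^2/3+O(n)$.*

The proof is in Appendix A.2.

## 6. Complexity of Inference

We consider first the input format from which CUI networks are constructed, namely one condition per attribute. We then turn to the conditions that an acyclic network retains.

### 6.1 General Sets of Conditions

**Theorem 12.** *Implication among CPI conditions is coNP-complete over semialgebraic preferences, and coNP-hard over smooth preferences. Both statements hold even if $\Sigma$ contains at most one condition $\mathrm{CPI}(Y,x)$ for each attribute $x$.*

Membership in coNP follows from Theorem 4. Hardness, proved in Appendix A.3, rests on the fact that CPI conditions can entail a disjunction.

**Lemma 13.** *Let $a,a',b,b',w$ be distinct. If a smooth $V$ satisfies $\mathrm{CPI}(\{b,b'\},a)$, $\mathrm{CPI}(\{b,b'\},a')$ and $\mathrm{CPI}(\{a,a'\},w)$, then at every outcome*

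$$(\kappa_{ab}-\kappa_{a'b})(\kappa_{wb}-\kappa_{wb'})=0 .$$

*Proof.* Let $f=\log(V_a/V_{a'})$ and $\delta=\kappa_{ab}-\kappa_{a'b}$. Then $D_wf=0$ and $D_bf=D_{b'}f=\delta$. Applying (2) to $f$, once with $b$ and once with $b'$, gives $D_w\delta=-\kappa_{wb}\delta=-\kappa_{wb'}\delta$. □

Independently of any complexity assumption, no finite list of ordinary closure rules can replace Theorem 4. The proof is in Appendix A.4.

**Proposition 14.** *For every $k$, there is an implication, valid over both semialgebraic and smooth preferences, that cannot be derived by repeatedly applying valid implications with at most $k$ premises.*

### 6.2 Acyclic Networks

Following Engel and Wellman (2008), associate with a DAG on $S$ the conditions $\mathrm{CPI}(N(a),a)$, where $N(a)$ consists of all attributes other than $a$, its parents and its descendants.

**Proposition 15.** *Over semialgebraic or smooth preferences, the conditions of a DAG imply $\mathrm{CPI}(Y,x)$ iff the pairs $xy$, $y\in Y$, lie in one class. This can be checked in polynomial time.*

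*Proof.* Sufficiency follows from Theorem 4 or Lemma 1. Conversely, let $xy$ and $xz$ lie in different classes. If either class is a single pair, that pair is a product graph separating them.

Otherwise, join two attributes when neither is an ancestor of the other. The components of this graph can be ordered $L_1,\dots,L_m$ so that each attribute is an ancestor of all attributes in later components. Let $H_j$ consist of the pairs $ab$ with $a\in L_j$ and $b\in N(a)$. Joined attributes $a,a'$ satisfy $a\in N(a')$ and $a'\in N(a)$, so each nonempty $H_j$ is a single class. All other classes are single pairs.

Our two classes are therefore $H_j$ and $H_l$ for some $j<l$. The clique on $L_1\cup\dots\cup L_j$ satisfies all conditions of the DAG, contains $H_j$, and is disjoint from $H_l$. Proposition 3 supplies the counterexample. □

## 7. Utility Independence

Judgments about lotteries are stronger than ordinal ones, but they obey the same implications. Say that a graph satisfies $\mathrm{CUI}(Y,x)$ if it satisfies $\mathrm{CPI}(Y,x)$.

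**Proposition 16.** *Let $\Sigma$ be a set of CUI conditions, and let $|Y|\ge2$. Over smooth semialgebraic utility functions, $\Sigma$ implies $\mathrm{CUI}(Y,x)$ iff every product graph satisfying $\Sigma$ satisfies $\mathrm{CUI}(Y,x)$. This problem is coNP-complete, and it is coNP-hard over all smooth utility functions, even with one premise per attribute.*

*Proof.* Necessity follows from Proposition 3. For the converse, suppose that the graph criterion holds, and that a smooth $V$ satisfies $\Sigma$ and $\mathrm{CPI}(Y,x)$. We show that it satisfies $\mathrm{CUI}(Y,x)$. All claims then follow from Theorems 4 and 12.

Fix $y\in Y$ and let $\alpha=\kappa_{xy}$. For any $c$ with $\kappa_{cy}\equiv\alpha$,

$$\partial_y(V_{cy}/V_y)=V_cV_y\,(D_y\alpha+\alpha^2).$$

The left side vanishes if $\Sigma$ contains some $\mathrm{CUI}(Y',c)$ with $y\in Y'$. So if $D_y\alpha+\alpha^2\not\equiv0$, every pair in the class of $xy$ contains $y$. That class is then a star. It is a product graph satisfying $\Sigma$ in which $x$ is adjacent only to $y$, contrary to the criterion.

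Hence $B=V_{xy}/V_y$ does not depend on $y$. By Lemma 1, $B$ is the same function for all $y\in Y$. Thus $B$ and $A=V_x-BV$ are independent of $Y$. Integrating $V_x=A+BV$ in $x$ gives $\mathrm{CUI}(Y,x)$. □

## 8. Conclusions

For continuous, strictly monotone, semialgebraic preferences, the consequences of any collection of CPI judgments are determined by product graphs. High degrees, implicit equations and piecewise definitions refute no implication beyond those refuted by a sum plus one product of sums. The criterion characterizes the judgments that force additivity, and it shows that general inference is coNP-complete, whereas inference from an acyclic network is easy.

We have not proved Theorem 4 for arbitrary smooth or continuous preferences. The graph criterion remains necessary for those classes. Our proof of sufficiency uses the global existence of zeros and poles of algebraic functions, and whether sufficiency holds without the semialgebraic assumption is open.

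## Appendix A. Proofs

### A.1 Theorem 4

*Proof.* Let a semialgebraic $V$ satisfy $\Sigma$ and violate $\mathrm{CPI}(Y,x)$. We use standard facts on semialgebraic sets (Bochnak, Coste, & Roy, 1998). *Generic* means outside a suitable nowhere dense semialgebraic set.

Outside the zero set $Z$ of some nonzero polynomial, $V$ is analytic with positive partial derivatives. If $\kappa_{xy}\ne\kappa_{xz}$ somewhere outside $Z$, for some $y,z\in Y$, we apply Proposition 5 on a small box and are done.

Otherwise, take a cylindrical decomposition with $x$ as the last coordinate. Over each open cell of the base, $Z$ consists of finitely many disjoint analytic graphs. On each band between them, the ratios $V_y/V_z$ for $y,z\in Y$ are positive analytic functions of the base point alone.

*Some ratio differs between two adjacent bands.* Suppose not. The violation gives two values of $x$ and an assignment to the remaining attributes, with resulting functions $f,g$ of $Y$, and assignments $P,Q$ such that $f(P)\ge f(Q)$ and $g(P)<g(Q)$. Raising $P$ slightly makes both inequalities strict. We may therefore take the two values of $x$, the remaining attributes, and $Q$ to be generic.

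The gradients of $f$ and $g$ are then parallel on a dense open semialgebraic subset of the level set of $f$ through $Q$. Hence $g$ takes finitely many values on that subset. By continuity and connectedness, $g$ is constant on the level set. But lowering $P$ toward the coordinatewise minimum of $P$ and $Q$ reaches this level set at a point where $g<g(Q)$, a contradiction.

*The local picture.* Choose $y,z\in Y$ and a generic point $q$ of a graph across which $V_y/V_z$ jumps. Write the graph as $\pi=0$, where $\pi=x-h$ and $h$ is an analytic function of the other attributes. Let $T$ be the set of attributes on which $\pi$ depends. Then $x\in T$, and $\pi_a(q)\ne0$ for all $a\in T$.

By Puiseux's theorem with parameters (Pawłucki, 1984), on each side of the graph near $q$, the function $V$ is a convergent power series in a root of $|\pi|$, with coefficients analytic in the other attributes. By continuity, both sides have the same constant term $V^0$. Therefore

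$$V_a=\partial_aV^0+\pi_aV_x+o(1)\qquad\text{as }\pi\to0.\tag{5}$$

For $a\notin T$, the limit $\partial_aV^0(q)$ is positive, by strict monotonicity and genericity. Let $s^+,s^-\in[0,\infty]$ be the two one-sided limits of $V_x$ at $q$.

These cannot be finite and equal. If they were, (5) and the jump in $V_y/V_z$ would force both $V_y$ and $V_z$ to tend to zero, so that $y,z\in T$. On either side their leading terms would be $u|\pi|^k$ and $u'|\pi|^k$, with a common $k>0$. The identity $V_{yz}=V_{zy}$ gives $u\pi_z=u'\pi_y$. The ratio would then tend to $\pi_y/\pi_z$ on both sides, contrary to the jump.

*The graph.* Write $b\approx b'$ if $V_b/V_{b'}$ has the same finite positive limit at $q$ from both sides. This is an equivalence relation, and $y\not\approx z$. By (5), the attributes outside $T$ are equivalent to each other and to no attribute in $T$. We may thus assume $y\in T$, and then the equivalence classes $[x]$ and $[y]$ lie in $T$.

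If $a\in T$ and $V$ satisfies $\mathrm{CPI}(Y',a)$, the ratios within $Y'$ are constant along lines in direction $a$. These lines cross the graph, so $Y'$ lies in one equivalence class.

Let $G$ consist of all pairs with one end in $[x]$ and the other in $[y]$. It is a clique or a complete bipartite graph. It satisfies $\Sigma$ by the preceding paragraph, and it contains $xy$ but not $xz$. □

### A.2 Proposition 11

*Proof.* A set of $r$ elementary conditions has at least $\binom n2-r$ classes. A class of one or two pairs is a star, which Corollary 10 excludes. Hence $\binom n2-r\le\frac13\binom n2$, which is the lower bound.

For the upper bound, start with two, three or four attributes and link all their pairs. Suppose the conditions on $i_1,\dots,i_m$ admit only the empty and the complete product graph. Add three attributes $u_0,u_1,u_2$, with indices read modulo 3. For $1\le k<m$, impose

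$$\mathrm{CPI}(\{i_k,i_{k+1}\},u_k),\qquad \mathrm{CPI}(\{u_k,u_{k+2}\},i_{k+1}).$$

These link the pairs in $P_k=\{u_ki_k,\ u_ki_{k+1},\ u_{k+2}i_{k+1}\}$. Six new pairs remain: $u_0i_1$, $u_2i_1$, $u_mi_m$, and the three pairs of new attributes. Link them to old pairs, directly or through each other, by six further conditions.

Let a product graph satisfy all the conditions. If it contains the old pairs, it contains the six remaining pairs, so no $u_k$ is isolated. The exchange property for the edge $i_ki_{k+1}$ shows that it contains every $P_k$.

If it contains no old pair, it contains none of the six. Suppose it contains some $P_k$, with $k$ least. Then $i_k$ is not isolated, and exchange for the edge $u_{k+2}i_{k+1}$ yields the edge $u_{k+2}i_k$. That pair belongs to $P_{k-1}$, or to the six if $k=1$, a contradiction.

The graph is therefore complete or empty. Each step costs $2m+4$ conditions, for a total of $n^2/3+O(n)$. □

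### A.3 Theorem 12

*Proof.* We first translate a 3-CNF formula into constraints of the form $(A=A'\vee B=B')$ on a set of symbols. There are symbols $\top$ and $\bot$, one for each literal, and one for each clause. For each variable $u$, impose $(u=\bot\vee\bar u=\bot)$. For each clause $c=\ell_1\vee\ell_2\vee\ell_3$, impose

$$(\ell_1=\top\vee c=\top),\qquad(c=\ell_2\vee c=\ell_3).$$

A satisfying assignment gives a $0/1$ solution with $\top=1$ and $\bot=0$, on setting $c=\max(\ell_2,\ell_3)$. Conversely, in any real solution with $\top\neq\bot$, the literals equal to $\top$ are consistent and meet every clause.

Introduce an attribute $o$, and an attribute $r_X$ for each symbol $X$. For each constraint $(A=A'\vee B=B')$, introduce five new attributes $a,a',b,b',w$ and the conditions

$$\mathrm{CPI}(\{b,b',r_A\},a),\qquad \mathrm{CPI}(\{b,b',r_{A'}\},a'),\qquad \mathrm{CPI}(\{a,a'\},w),$$

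$$\mathrm{CPI}(\{w,r_B\},b),\qquad \mathrm{CPI}(\{w,r_{B'}\},b').$$

Say that $a,a',b,b'$ are *attached* to $A,A',B,B'$ respectively. For each symbol $X$, impose $\mathrm{CPI}(Y_X,r_X)$, where $Y_X$ consists of $o$ and the attributes attached to $X$. This defines $\Sigma$, with at most one condition per attribute. Let $\tau=\mathrm{CPI}(\{r_\top,r_\bot\},o)$.

Suppose a smooth $V$ satisfies $\Sigma$ and violates $\tau$. Choose an outcome where $\kappa_{or_\top}\ne\kappa_{or_\bot}$, and give each symbol $X$ the value of $\kappa_{or_X}$ there. By Lemma 1, the coefficients $\kappa_{ab},\kappa_{a'b},\kappa_{wb},\kappa_{wb'}$ equal the values of $A,A',B,B'$. By Lemma 13 every constraint holds, so the formula is satisfiable.

Conversely, take a $0/1$ solution with $\top=1$ and $\bot=0$. Make $\{o\}$ a part, and make $\{r_X\}$ a part when $X=1$. For each constraint, form further parts as in Table 1. All other attributes are isolated.

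| Values | Parts |
|---|---|
| $A=A'=0$ | $\{w\}$; also $\{b\}$ if $B=1$, and $\{b'\}$ if $B'=1$ |
| $A=A'=1$ | $\{a\},\{a'\}$; also $\{b\}$ if $B=1$, and $\{b'\}$ if $B'=1$; one part containing $w$ and whichever of $b,b'$ remain |
| $A=1,\ A'=0,\ B=B'=1$ | $\{a,w\},\{b\},\{b'\}$ |
| $A=1,\ A'=0,\ B=B'=0$ | $\{a\},\{b\},\{b'\}$ |

Table 1: Parts for one constraint. For $A=0$ and $A'=1$, exchange $a$ and $a'$.

In each row, an attribute attached to $X$ is adjacent to its whole independent set if $X=1$, and to none of it if $X=0$. The same holds for $r_X$. The attribute $w$ is adjacent to both $a$ and $a'$ in the second row, and to neither in the others. The graph thus satisfies $\Sigma$. It violates $\tau$, since it contains $or_\top$ but not $or_\bot$.

Since every $W^G$ is smooth, satisfiability is equivalent both to the existence of a smooth counterexample and to the existence of a product graph counterexample. Theorem 4 completes the proof. □

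### A.4 Proposition 14

*Proof.* Arrange $m=k+4$ attributes $x_0,\dots,x_{m-1}$ in a cycle, and let $\tau_i=\mathrm{CPI}(\{x_{i-1},x_{i+1}\},x_i)$. The conditions $\tau_1,\dots,\tau_{m-1}$ link all edges of the cycle, so they imply $\tau_0$.

Consider a subset of at most $k$ of them. Its classes are single pairs and proper arcs of the cycle. Any other condition with $|Y|\ge2$ involves pairs $xy$ and $xz$ from different classes. If one class is a single pair, that pair separates them. Otherwise, the clique on the vertices of one arc satisfies the subset and contains no edge of the other arc.

By Proposition 3, the subset implies only its own members and conditions that always hold. Hence $\tau_0$ is never derived. □
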